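\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\St}{\mathit{St}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Ac}{\mathit{Ac}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\coB}{\mathrm{coB}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\keep}{\mathrm{keep}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\can}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\cannot}[1]{[\![#1]\!]}
\newcommand{\rG}{\mathop{\boxdot}}
\newcommand{\rF}{\mathop{\dot\Diamond}}
\newcommand{\rX}{\mathop{\odot}}

\title{The Symbolic Cost of Robust\\ Alternating-Time Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Symbolic Cost of Robust ATL}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Robust ATL (rATL) grades the violation of a strategic goal by five truth
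values, and its model-checking problem is \textsc{PTime}-complete, like that
of ATL. We show that the two logics are far apart when one counts symbolic
steps, i.e., calls to the controllable-predecessor operator. On concurrent
game structures with $n$ states, a fixed ATL formula can be checked in $O(n)$
steps. For a single robust invariant, every deterministic algorithm needs
$\Omega(n^2/\log\log n)$ steps, even with two agents and structures of
polynomial size. This is optimal up to a factor of $\log\log\log n$: if the
computation between steps is unrestricted, then
$O(n^2\log\log\log n/\log\log n)$ steps suffice for every fixed rATL formula.
Randomized algorithms need $\Omega(n^2/\log n)$ steps.
The same bounds hold for evaluating $\mu X.\nu Y.g(X,Y)$ for a black-box
monotone function~$g$ on an $n$-element set. There, our deterministic bounds
improve both the $\Omega(n^2/\log n)$ lower bound of Parys and the classical
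quadratic upper bound.
\end{abstract}

\section{Introduction}

Alternating-Time Temporal Logic (ATL)~\cite{AHK} is a standard language for
stating what coalitions of agents can achieve. Its model-checking algorithm
needs just one operation on the system: given a coalition~$A$ and a set~$Y$ of
states, find the states from which $A$ can force the next state into~$Y$. We
call one application of this operation a \emph{symbolic step}. On a system with
$n$ states, each subformula costs $O(n)$ steps.

Murano, Neider, and Zimmermann~\cite{MNZ} introduced rATL, which equips ATL
with the five-valued semantics of Tabuada and Neider~\cite{TN}. The value of a
robust invariant $\can{A}\rG p$ tells whether $A$ can make $p$ hold always,
almost always, infinitely often, or at least once. They proved that
model-checking and satisfiability stay in the same complexity classes as for
ATL, concluded that robustness is free in this sense, and proposed to implement
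their procedure in the symbolic model checker MCMAS~\cite{MCMAS}. That
procedure solves B\"uchi and coB\"uchi games, for which fixed-point iteration
takes $O(n^2)$ steps. We ask how far this can be improved. The number of steps
is the natural cost measure in several situations.

\emph{Scenario 1.} The system is given by \emph{decision diagrams}. A step then
involves the whole transition relation and is typically much more expensive
than a Boolean operation on sets of states.

\emph{Scenario 2.} The system has \emph{many agents}. Its transition table is
too large to write down, and each step requires solving a quantified problem
over the agents' actions~\cite{LMO}.

\emph{Scenario 3.} One wants to \emph{reuse an ATL model checker}, running it a
few times on the same system with different formulas and labels. A lower bound
on steps limits every such reduction.

\paragraph{Our Contribution}
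We determine the deterministic symbolic complexity of rATL up to a factor of
$\log\log\log n$.

First, we show that deciding whether one agent can make $p$ hold almost always,
or infinitely often, takes $\Omega(n^2/\log\log n)$ steps
(Theorem~\ref{thm:lower}). This holds for two-agent structures of polynomial
size whose successor graph is known in advance. The cost cannot be shared
between subformulas: a conjunction of $k\le n/5$ robust invariants takes
$\Omega(kn^2/\log\log n)$ steps. Both robustness and concurrency are needed for
this effect. Linearly many steps per subformula suffice for ATL on all
structures, and for rATL on turn-based structures, which include the models of
robust CTL~\cite{rCTL}.

Second, we show that the lower bound cannot be raised to $\Omega(n^2)$. Every
rATL formula~$\phi$ can be checked deterministically in
$O(|\phi|\,n^2\log\log\log n/\log\log n)$ steps (Theorem~\ref{thm:upper}). The
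algorithm spends exponential time between steps, so its purpose is to locate
the true bound.

Third, we show that randomized algorithms with bounded error need
$\Omega(n^2/\log n)$ steps to decide whether one agent can make $p$ hold almost
always (Theorem~\ref{thm:random}).

The lower bounds use no complexity assumption. They concern symbolic steps, and
imply nothing about the running time on an explicitly given transition table.

\paragraph{Related work}
The closest result is due to Parys~\cite{Parys}. He proved that evaluating an
expression with one least and one greatest fixed point over the subsets of an
$n$-element set takes $\Omega(n^2/\log n)$ queries to a black-box monotone
function. Our theorems are proved through this problem.
Lemmas~\ref{lem:adversary} and~\ref{lem:algorithm} show that its deterministic
query complexity is $n^2/(\log\log n)^{1-o(1)}$. We know of no earlier
improvement of Parys's bound and of no earlier algorithm with $o(n^2)$ queries.
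For arbitrarily many nested fixed points, Arnold, Niwi\'nski, and
Parys~\cite{ANP} gave a quasi-polynomial upper bound, and a recent
preprint~\cite{Poly} gives a polynomial one.

Chatterjee et al.~\cite{CDHL} proved tight linear lower bounds on symbolic
steps for safety, B\"uchi, and coB\"uchi objectives on graphs. They also point
out that linearly many steps reveal the entire graph, so no superlinear bound
is possible there.

Several of our tools come from elsewhere. The lower bound hides a secret in an
antichain, as Parys does, and uses a potential in the style of Erd\H{o}s and
Selfridge~\cite{ES}. The construction of a game structure with a prescribed
predecessor operator is in the spirit of Pauly's representation
theorem~\cite{Pauly}. Searching cheaply for small traps, while charging full
searches to large ones, is familiar from explicit algorithms for B\"uchi
games~\cite{CJH,CH}. The weights in our algorithm are inspired by the weighted
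majority method~\cite{LW} and by the use of the hard-core distribution in the
container lemma of Campos and Samotij~\cite{CS}.

\section{Preliminaries}

We write $\log$ for the binary logarithm. Throughout, the size parameters $n$
and $m$ are assumed to be sufficiently large.

A concurrent game structure $\mathcal S=(\St,\Ag,\Ac,\delta,\ell)$ has finite
sets of states, agents, and actions, a transition function
$\delta\colon\St\times\Ac^{\Ag}\to\St$, and a labeling~$\ell$ of states by sets
of atomic propositions. Its size is $|\St\times\Ac^{\Ag}|$. It is
\emph{turn-based} if each state has an owner whose action alone determines the
successor. A strategy maps nonempty finite sequences of states to actions. For
$A\subseteq\Ag$ and $Y\subseteq\St$, the set $\Pre_A(Y)$ contains the states at
which the agents in~$A$ have actions that lead into~$Y$ whatever the other
agents play.

The formulas of rATL~\cite{MNZ} are given by
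\begin{align*}
\phi &::= p\mid\neg\phi\mid\phi\vee\phi\mid\phi\wedge\phi\mid\phi\to\phi
 \mid\can{A}\Phi\mid\cannot{A}\Phi,\\
\Phi &::= \rX\phi\mid\rF\phi\mid\rG\phi,
\end{align*}
and $|\phi|$ is the number of state subformulas of~$\phi$. The evaluation
function~$V$ takes values in the chain
$1111\succ0111\succ0011\succ0001\succ0000$. We put
$\Sat(\phi,t)=\{s\mid V(s,\phi)\succeq t\}$.

Propositions have value $1111$ or $0000$. Conjunction and disjunction are
minimum and maximum. Negation sends $1111$ to $0000$ and all other values to
$1111$. The implication $x\to y$ is $1111$ if $x\preceq y$, and $y$ otherwise.
On a path, $\rX\phi$ is the value of $\phi$ at the second state, and $\rF\phi$
is the largest value of~$\phi$. For $t=1111$, $0111$, $0011$, $0001$, the value
of $\rG\phi$ is at least~$t$ if and only if the path is in $\Sat(\phi,t)$
always, almost always, infinitely often, and at least once, respectively.
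Finally, $V(s,\can{A}\Phi)\succeq t$ if $A$ has strategies all of whose
outcomes from~$s$ give $\Phi$ a value of at least~$t$, and
$V(s,\cannot{A}\Phi)\succeq t$ if all strategies of $A$ admit such an outcome.

For a monotone operator $P$ on $2^{\St}$, let
$\widetilde P(Y)=\St\setminus P(\St\setminus Y)$ be its dual, and let
\[
\coB(P,F)=\mu X.\,\nu Y.\,(F\cap P(Y))\cup(P(X)\setminus F).
\]
The next proposition combines the games in the proof of Theorem~1
of~\cite{MNZ} with the standard fixed-point descriptions of their winning
regions~\cite{dAH,GTW}.

\begin{proposition}\label{prop:fix}
Let $t\succ0000$ and $F=\Sat(\phi,t)$. Let either $\mathsf Q=\can{A}$ and
$P=\Pre_A$, or $\mathsf Q=\cannot{A}$ and $P=\widetilde{\Pre_A}$. Then
$\Sat(\mathsf Q\rX\phi,t)=P(F)$,
$\Sat(\mathsf Q\rF\phi,t)=\mu Y.F\cup P(Y)$, and
\[
\Sat(\mathsf Q\rG\phi,t)=
\begin{cases}
\nu Y.F\cap P(Y) & \text{if $t=1111$,}\\
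\coB(P,F) & \text{if $t=0111$,}\\
\St\setminus\coB(\widetilde P,\St\setminus F) & \text{if $t=0011$,}\\
\mu Y.F\cup P(Y) & \text{if $t=0001$.}
\end{cases}
\]
\end{proposition}

\section{Symbolic rATL Model-Checking}

A \emph{symbolic algorithm} receives $\St$, $\Ag$, $\ell$, a state~$s$, a
formula~$\phi$, and a truth value~$t$, and has to decide whether
$V(s,\phi)\succeq t$. It accesses $\delta$ only through \emph{steps}. In a
step, it chooses any coalition~$A$ and any set~$Y$ and receives $\Pre_A(Y)$.
All other computation, and all memory, is free. We write $n=|\St|$.

We first record the two cases in which the problem is easy.

\begin{proposition}\label{prop:easy}
$O(|\phi|\,n)$ steps suffice for ATL on all structures, and for rATL on
turn-based structures.
\end{proposition}

\begin{proof}
For ATL, each subformula needs at most one unnested fixed point~\cite{AHK}. In
a turn-based structure, the sets $\Pre_{\Ag}(\{s'\})$ reveal all successors. A
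state~$s$ with at least two successors is owned by a member of~$A$ if and only
if $s\in\Pre_A(\{s'\})$ for some~$s'$. So $n$ further steps per coalition~$A$
in~$\phi$ determine the operator $\Pre_A$ completely. \qed
\end{proof}

In general, the expensive part of Proposition~\ref{prop:fix} is the nested
fixed point, which we now isolate. Let $U$ be a finite set of \emph{cells}, let
$g\colon2^U\times2^U\to2^U$ be monotone in both arguments, and let
\[
\fix(g)=\mu X.\,\nu Y.\,g(X,Y).
\]
A \emph{query} asks for one value $g(X,Y)$. Call $D\subseteq U$ \emph{sound} if
$D\subseteq\fix(g)$ and $D\subseteq g(D,D)$. The empty set is sound. A
\emph{trap} for~$D$ is a nonempty set $T\subseteq U\setminus D$ with
$T\subseteq g(D,D\cup T)$. For $R\subseteq U\setminus D$, put
\[
\keep(R)=R\cap g(D,D\cup R).
\]
\emph{Peeling} $R$ means applying $\keep$ until the set is empty or stable.
This takes at most $|R|$ queries.

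\begin{lemma}\label{lem:traps}
Let $D$ be sound.
\begin{enumerate}
\item If $T$ is a trap for $D$, then $D\cup T$ is sound.
\item If there is no trap for $D$, then $D=\fix(g)$.
\item Every trap contained in $R$ is contained in $\keep(R)$. Hence, peeling
$R$ returns a trap if $R$ contains one, and the empty set otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, $D\cup T\subseteq g(D,D\cup T)\subseteq g(D\cup T,D\cup T)$.
The first inclusion also gives
$D\cup T\subseteq\nu Y.g(D,Y)\subseteq\nu Y.g(\fix(g),Y)=\fix(g)$.
For the second, $\nu Y.g(D,Y)$ contains~$D$, and its part outside $D$ is empty
or a trap. So it equals~$D$, which implies $\fix(g)\subseteq D$. The third item
follows from monotonicity. \qed
\end{proof}

Repeatedly peeling $U\setminus D$ thus computes $\fix(g)$ with $O(|U|^2)$
queries. Both of our deterministic bounds come from asking how large a trap has
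to be before it can be hidden from every substantially faster search.

\subsection{Lower Bound}\label{sec:lower}

Let $\Ag=\{a,b\}$ and
$\phi_k=\bigwedge_{j=1}^k\can{\{a\}}\rG p_j$, where $p_1,\dots,p_k$ are
distinct propositions.

\begin{theorem}\label{thm:lower}
Let $t\in\{0111,0011\}$ and $1\le k\le n/5$. Every deterministic symbolic
algorithm that decides $V(s,\phi_k)\succeq t$ on two-agent structures with $n$
states takes $\Omega(kn^2/\log\log n)$ steps in the worst case. This holds
already for structures of size $O(n^9)$ in which every state is a successor of
every state.
\end{theorem}

The proof has two parts. We construct an adversary for the fixed-point problem,
and then turn its functions into game structures. We start with the sets that
the adversary will use as traps.

Let $U=\{1,\dots,m\}\times\{0,1\}$ and $o=(m,0)$. The cells $(i,0)$ and $(i,1)$
form \emph{column}~$i$. A set has a \emph{full column} if it contains both
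cells of some column. We write $Y_{<i}$ for the part of $Y$ in columns smaller
than~$i$. The construction has integer parameters $c=O(\log m)$ and $K$ with
$1\le K\le2^c$, and we put
\[
M=\lfloor m/(8c)\rfloor,\qquad q=\lfloor m/80\rfloor.
\]
A \emph{pattern} with start $i\in\{1,\dots,m-c\}$ consists of one cell from
each of the columns $i,\dots,i+c-1$. We will choose patterns $T_1,\dots,T_M$
one after the other, and write $D_j=T_1\cup\dots\cup T_j$. Each $T_j$ has to be
\emph{available}, meaning that it shares no column with $D_{j-1}$. Hence $D_M$
has no full column and does not contain~$o$. At least $m-c-2cM\ge m/2$ starts
are available at any time. So a uniformly random available pattern has any
given start with probability at most $2/m$, and its $c$ bits are uniform and
independent of each other and of the start.

Call a set $H$ \emph{$D$-large} if it has a full column or
$|H\setminus D|\ge K$, and define
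\[
h_D(X,Y)=
\begin{cases}
Y & \text{if $X$ is $D$-large,}\\
\{(i,z)\in Y\mid Y_{<i}\text{ is $D$-large}\} & \text{otherwise.}
\end{cases}
\]
This set grows with $X$ and $Y$, and shrinks when $D$ grows. The adversary uses
it as a decoy: it removes only a short prefix of~$Y$. A query $(X,Y)$
\emph{exposes} a pattern~$T$ with respect to~$D$ if $X$ is not $D$-large and
\[
T\subseteq X\qquad\text{or}\qquad
\bigl(T\subseteq Y\text{ and }T\not\subseteq h_D(X,Y)\bigr).
\]

\begin{lemma}\label{lem:expose}
Fix $T_1,\dots,T_{j-1}$ and a query. A uniformly random available pattern is
exposed by the query with respect to $D=D_{j-1}$ with probability at
most~$8/m$.
\end{lemma}

\begin{proof}
Let the query be $(X,Y)$, where $X$ is not $D$-large, and let $T$ be the
pattern. Note that $T\cap D=\emptyset$. If $T\subseteq X$, then $T$ starts in
one of the fewer than $K$ columns that meet $X\setminus D$. As $X$ has no full
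column, the bits of $T$ are then determined. This has probability at most
$(2/m)K2^{-c}\le2/m$.

For the second event, let $f\le m$ be maximal such that $Y_{<f}$ is not
$D$-large. The event requires that $T$ has a start $i\le f$. No column
before~$f$ is full in~$Y$, so given the start~$i$, we have $T\subseteq Y$ with
probability at most $2^{-\min(c,f-i)}$. These probabilities sum to at most~$2$
over the starts with $f-c<i\le f$. A start $i\le f-c$ contributes only if
column~$i$ meets $Y_{<f}\setminus D$, and there are fewer than $K$ such
columns. The second event therefore has probability at most
$(2/m)(2+K2^{-c})\le6/m$. \qed
\end{proof}

We now take $K$ to be only slightly larger than $\log m$, which allows patterns
of length $O(\log\log m)$. The danger is that a set which the adversary has
treated as large may end up inside~$D_M$. A potential function prevents this.

\begin{lemma}\label{lem:adversary}
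There are a number $N=\Theta(m^2/\log\log m)$ and an adversary that answers any
$N$ adaptively chosen queries in such a way that two monotone functions $g^+$
and $g^-$ agree with all its answers, with $o\in\fix(g^+)$ and
$o\notin\fix(g^-)$.
\end{lemma}

\begin{proof}
Let $c=\lceil2\log\log m\rceil$, $K=\lceil4c\log m\rceil$, and $N=Mq$. Then
$K\le(\log m)^2\le2^c$. The adversary divides the queries into $M$ phases of
$q$ queries each, and chooses $T_j$ at the end of phase~$j$. Let
\[
\theta_j(X,Y)=\bigcup\{T_i\mid 1\le i\le j,\ D_{i-1}\subseteq X,\
T_i\subseteq Y\}.
\]

\emph{The answers.} Suppose that the $r$-th query $x_r=(X_r,Y_r)$ falls into
phase~$j$. Put $H_r=h_{D_{j-1}}(x_r)$. With pairs ordered componentwise, the
answer is
\begin{equation}\label{eq:answer}
\theta_{j-1}(x_r)\cup\bigcup\{H_{r'}\mid r'\le r,\ x_{r'}\le x_r\}.
\end{equation}
The \emph{witness} of the query is $X_r$ if this set is $D_{j-1}$-large.
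Otherwise it is the smallest $D_{j-1}$-large set of the form $(Y_r)_{<i}$, if
there is one. If the query has a witness without a full column, the adversary
\emph{bans} a set of $K$ cells of the witness outside $D_{j-1}$.

\emph{The patterns.} Let $\Psi_j=\sum_B2^{|B\cap D_j|/c}$, where $B$ ranges
over the sets banned in the first $j$ phases. So $\Psi_0=0$. At the end of
phase~$j$, let $T$ be uniform among the available patterns that no query of
this phase exposes with respect to $D_{j-1}$. By Lemma~\ref{lem:expose}, these
are more than half of the available patterns. A fixed cell lies in a uniform
available pattern with probability at most $c/m$, and hence in~$T$ with
probability at most $2c/m$. Since $2^x\le1+x$ on $[0,1]$, every banned set~$B$
satisfies $\Ex[2^{|B\cap T|/c}]\le1+2K/m$. The at most $q$ sets banned in
phase~$j$ are disjoint from $D_{j-1}$. So the adversary can choose an available
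and unexposed pattern $T_j$ with
\[
\Psi_j\le(1+2K/m)(\Psi_{j-1}+q).
\]
It follows that
\[
\Psi_M\le Mq\,e^{2KM/m}<m^2e^{K/(4c)}\le m^2\,2^{K/(2c)}\le2^{K/c}.
\]
A banned set inside $D_M$ would alone contribute $2^{K/c}$. As $D_M$ has no
full column either, \emph{no witness is contained in~$D_M$}.

\emph{The two functions.} Define
\[
g^-(x)=\theta_M(x)\cup\bigcup\{H_r\mid x_r\le x\},\qquad
g^+(X,Y)=
\begin{cases}
Y & \text{if $D_M\subseteq X$,}\\
g^-(X,Y) & \text{otherwise.}
\end{cases}
\]
We have $g^-(X,Y)\subseteq Y$, and both functions are monotone.

Consider a query $x_r$ of phase~$j$. If $X_r$ is $D_{j-1}$-large, then
$g^+(x_r)$, $g^-(x_r)$, and~\eqref{eq:answer} all equal~$Y_r$. Otherwise
$T_j\not\subseteq X_r$, because $T_j$ is not exposed. Hence
$g^+(x_r)=g^-(x_r)$, and no $T_i$ with $i>j$ contributes to $\theta_M(x_r)$. If
$T_j$ contributes, then $T_j\subseteq H_r$, again because $T_j$ is not exposed.
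A later query $x_{r'}\le x_r$ has $H_{r'}\subseteq H_r$, by the monotonicity
properties of~$h$. Thus both functions agree with~\eqref{eq:answer}.

\emph{Their fixed points.} For both functions, $T_j$ is a trap for $D_{j-1}$,
so $D_M$ is sound by Lemma~\ref{lem:traps}. For $g^+$, the set
$U\setminus D_M$ is a trap for~$D_M$, whence $\fix(g^+)=U$.

Suppose that $g^-$ has a trap~$T$ for~$D_M$. Let $i$ be the first column that
meets~$T$, and let $v$ be a cell of $T$ in that column. Since $v\notin D_M$, we
have $v\in H_r$ for some query with $X_r\subseteq D_M$ and
$Y_r\subseteq D_M\cup T$. Then $X_r$ or $(Y_r)_{<i}$ was large when this query
was asked, and so the query has a witness contained in one of these two sets.
Both are subsets of~$D_M$, a contradiction. Therefore $\fix(g^-)=D_M$, which
does not contain~$o$. \qed
\end{proof}

The next lemma is where concurrency enters. It lets us prescribe the
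predecessor operator of~$a$ while keeping the other three uninformative.

\begin{lemma}\label{lem:realize}
Let $|\St|=n$, and let $\mathcal Y_s$, for $s\in\St$, be families of at most
$d$ nonempty subsets of~$\St$. There is a structure over $\St$ with agents
$a$ and $b$ and of size $(d+1)^2n^3$ such that
\[
s\in\Pre_{\{a\}}(Y)\iff
Y=\St\text{ or $Y$ contains a member of $\mathcal Y_s$.}
\]
Every state is a successor of every state, and the operators of the other three
coalitions do not depend on the families.
\end{lemma}

\begin{proof}
List $\mathcal Y_s\cup\{\St\}$, with repetitions if necessary, as
$Y_{s,0},\dots,Y_{s,d}$, and fix surjections
$f_{s,i}\colon\mathbb Z_n\to Y_{s,i}$. Let
$\Ac=\{0,\dots,d\}\times\mathbb Z_n$. If $a$ plays $(i,x)$ and $b$ plays
$(i',y)$ at~$s$, the successor is $f_{s,i}(x+y)$. When $a$ plays $(i,x)$, the
set of possible successors is exactly $Y_{s,i}$. Whatever $b$ plays, every
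state is a possible successor. So $\Pre_\emptyset(Y)$ and $\Pre_{\{b\}}(Y)$ are
empty unless $Y=\St$, and $\Pre_{\{a,b\}}(Y)=\St$ unless $Y=\emptyset$. \qed
\end{proof}

It remains to pack $k$ monotone functions $g_1,\dots,g_k$ on $U$ into one
operator. Let $m=\lfloor n/5\rfloor$ and $\St=U\cup U'\cup E$, where
$U'=\{u'\mid u\in U\}$ is a copy of~$U$ and $E=\{e_1,\dots,e_{n-4m}\}$. For
$Y\subseteq\St$, put $P(Y)=G(Y)\cup(Y\cap U)'\cup(Y\cap E)$, where
\[
G(Y)=
\begin{cases}
U & \text{if $|Y\cap E|\ge2$,}\\
g_j(\{u\mid u'\in Y\},\,Y\cap U) & \text{if $Y\cap E=\{e_j\}$ with $j\le k$,}\\
\emptyset & \text{otherwise.}
\end{cases}
\]
Both $P$ and $\widetilde P$ are monotone and fix $\emptyset$ and~$\St$.
Evaluating either of them takes at most one query to one of the~$g_j$. Let
$F_j=U\cup\{e_j\}$.

\begin{lemma}\label{lem:pack}
For every $j\le k$, we have $\coB(P,F_j)\cap U=\fix(g_j)$.
\end{lemma}

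\begin{proof}
If $X\cap E\subseteq\{e_j\}$, the inner map in the definition of $\coB(P,F_j)$
is $Y\mapsto G(Y)\cup(Y\cap\{e_j\})\cup(X\cap U)'$. Its greatest fixed point is
$\{e_j\}\cup(X\cap U)'\cup\nu Y.g_j(X\cap U,Y)$. By induction, the outer
iteration starting from $\emptyset$ meets $E$ only in~$e_j$, and coincides
on~$U$ with the outer iteration for~$g_j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
For $t=0111$, we use $P$ as $\Pre_{\{a\}}$ and let $p_j$ hold exactly on~$F_j$.
By Proposition~\ref{prop:fix} and Lemma~\ref{lem:pack},
$V(o,\phi_k)\succeq t$ then means that $o\in\fix(g_j)$ for all~$j$. For
$t=0011$, we use $\widetilde P$ and let $p_j$ hold exactly outside~$F_j$. Then
it means that $o\notin\fix(g_j)$ for all~$j$. Call $g^+$ \emph{favorable} in
the first case, and $g^-$ in the second.

Run the algorithm until it stops or has taken $kN-1$ steps. Answer steps for
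coalitions other than $\{a\}$ as in Lemma~\ref{lem:realize}. Answer the queries
to each $g_j$ by a separate copy of the adversary of
Lemma~\ref{lem:adversary}. A copy that has answered $N$ queries continues with
its favorable function. At the end, some copy has received fewer than $N$
queries. Complete all unfinished copies with dummy queries. By taking either
function for that one copy, and the favorable function for all others, we
obtain two candidates $P_0$ and $P_1$ for $\Pre_{\{a\}}$. Both agree with the
run, and they give different answers to the model-checking problem.

Let $\mathcal Y$ contain the sets submitted in the run, together with all
arguments at which $P_0$ or $P_1$ is evaluated when the $k$ nested fixed points
are computed by plain iteration. Then $|\mathcal Y|=O(kn^2)=O(n^3)$. For
$i\in\{0,1\}$, apply Lemma~\ref{lem:realize} to
$\mathcal Y_s=\{Y\in\mathcal Y\mid s\in P_i(Y)\}$. This yields a structure of
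size $O(n^9)$. By monotonicity, its operator $\Pre_{\{a\}}$ agrees with $P_i$
on~$\mathcal Y$, so neither the run nor the fixed points change. The two
structures therefore require different answers, but produce the same run. A
correct algorithm cannot have stopped, and so takes at least $kN$ steps. \qed
\end{proof}

\subsection{Upper Bound}\label{sec:upper}

The adversary above needs traps with about $\log\log n$ cells. We now show that
much smaller traps cannot be hidden for long.

\begin{theorem}\label{thm:upper}
There is a deterministic symbolic algorithm for rATL model-checking that takes
$O(|\phi|\,n^2\log\log\log n/\log\log n)$ steps on every concurrent game
structure with $n$ states.
\end{theorem}

Again we work with the fixed-point problem. Let $g$ be an arbitrary monotone
function on a set~$U$ of $n$ cells. In this subsection, the parameters are
\begin{gather*}
c=\Bigl\lfloor\frac{\log\log n}{7\log\log\log n}\Bigr\rfloor,\qquad
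K=\Bigl\lfloor\frac{\log n}{4}\Bigr\rfloor,\\
\eta=n^{-1/2},\qquad
\alpha=\frac1{c^2\ln n},\qquad
\rho=\frac1{4c^3},\qquad
\beta=\frac{\rho^c}{16c}.
\end{gather*}
The algorithm predicts the order in which peeling removes cells. It uses the
prediction to discard $K$ cells with $O(K/c)$ queries. A single potential
bounds both the number of wrong predictions and the number of small traps that
are overlooked. We begin by defining this potential.

The algorithm maintains a sound set~$D$ and a set $\mathcal N$ of \emph{facts}.
Both are initially empty and only grow. A fact is a pair $(v,Q)$ with
$v\in Q\subseteq U$ and $v\in g(D,D\cup Q)$. It remains true when $D$ grows.
For $C\subseteq U$, let $\cl(C)$ be the largest set $C'\supseteq C$ such that
every $v\in C'\setminus C$ has a fact $(v,Q)\in\mathcal N$ with
$Q\subseteq C'$. It exists because such sets are closed under union, and it
grows with $C$ and with~$\mathcal N$. If $\cl(D)\ne D$, then
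$\cl(D)\setminus D$ is a trap for~$D$.

In a list of distinct cells, $v$ \emph{leads} a set~$Q$ if $v$ is the first
member of $Q$ in the list. A set that is disjoint from the list has no leader.
An \emph{order for} $C$ is a list of all cells of $U\setminus\cl(C)$ in which,
for every $(v,Q)\in\mathcal N$, the cell $v$ does not lead~$Q$. Let $w(C)$ be
the number of orders for~$C$, and put
\[
\omega(C)=w(C)\cdot n^{-|\cl(C)|}.
\]

\begin{lemma}\label{lem:weight}
We have $1\le w(C)\le n!$. Neither $w(C)$ nor $\omega(C)$ increases when $C$ or
$\mathcal N$ grows.
\end{lemma}

\begin{proof}
Suppose that a list of cells outside $\cl(C)$ respects all facts, and that the
set~$Y$ of unlisted cells strictly contains $\cl(C)$. By the maximality of
$\cl(C)$, some $v\in Y\setminus\cl(C)$ has no fact $(v,Q)$ with $Q\subseteq Y$.
Appending $v$ respects all facts. Hence every such list, including the empty
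one, extends to an order for~$C$. The orders for larger $C$ and $\mathcal N$
are such lists. They all have the same length, so distinct ones have distinct
extensions. The claim about $\omega$ follows since $\cl(C)$ grows. \qed
\end{proof}

Let $\Ex_\rho$ denote expectation over a set $I\subseteq U$ that contains each
cell independently with probability~$\rho$, and define
\[
Z(C)=\Ex_\rho\bigl[\omega(C\cup I)^\alpha\bigr].
\]
The potential is $Z(D)$. By Lemma~\ref{lem:weight}, it never increases. Since
$n^{-n}\le\omega\le n^n$, it satisfies
\begin{equation}\label{eq:range}
-n/c^2\le\ln Z(D)\le n/c^2.
\end{equation}
For the rest of this subsection, probabilities refer to the following
experiment, which depends only on $D$ and~$\mathcal N$. Choose $I\subseteq U$
with probability
\[
\rho^{|I|}(1-\rho)^{n-|I|}\,\omega(D\cup I)^\alpha/Z(D),
\]
and then choose a uniformly random order for $D\cup I$. No cell of $I$ occurs
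in this order. The algorithm can compute all probabilities without any query.

\begin{lemma}\label{lem:leader}
If $\cl(D)=D$, then every $R\subseteq U\setminus D$ with $|R|\ge n/c$ has a
leader with probability at least $3/4$.
\end{lemma}

\begin{proof}
If $R$ has no leader, then $R\subseteq\cl(D\cup I)$. Hence
$|\cl(D\cup I)|\ge|D|+n/c$, and Lemma~\ref{lem:weight} gives
$\omega(D\cup I)^\alpha\le e^{-n/c^3}\omega(D)^\alpha$. On the other hand, the
term for $I=\emptyset$ shows that
$Z(D)\ge(1-\rho)^n\omega(D)^\alpha\ge e^{-n/(2c^3)}\omega(D)^\alpha$. So $R$
has no leader with probability at most $e^{-n/(2c^3)}\le1/4$. \qed
\end{proof}

To \emph{test} a set $Q\subseteq U\setminus D$ is to compute $\keep(Q)$ by one
query. The test is \emph{surprising} if, with probability at least~$\eta$, the
set $Q$ has a leader that lies in $\keep(Q)$. After a surprising test, and only
then, the algorithm adds the facts $(v,Q)$ for all $v\in\keep(Q)$.

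\begin{lemma}\label{lem:surprise}
At most $4n^{3/2}\ln n$ tests are surprising.
\end{lemma}

\begin{proof}
Consider a surprising test of~$Q$. Let $f(I)$ be the fraction of the orders for
$D\cup I$ in which $Q$ has a leader in $\keep(Q)$. If the new facts leave
$\cl(D\cup I)$ unchanged, they multiply $\omega(D\cup I)$ by $1-f(I)$.
Otherwise they multiply it by at most $1/n$. In both cases the factor is at
most $1-f(I)/2$, so $\omega(D\cup I)^\alpha$ is multiplied by at most
$1-\alpha f(I)/2$. The mean of $f(I)$ in our experiment is at least~$\eta$.
Hence $Z(D)$ is multiplied by at most $1-\alpha\eta/2$. By~\eqref{eq:range},
this happens at most $4n/(c^2\alpha\eta)=4n^{3/2}\ln n$ times. \qed
\end{proof}

We now describe a \emph{round}. It starts with $\cl(D)=D$ and a set
$R\subseteq U\setminus D$ with $|R|\ge n/c+K$. At the first surprising test,
the round is \emph{abandoned} and leaves $R$ unchanged. Thus $D$, $\mathcal N$,
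and the experiment are fixed while a round is in progress.

\begin{enumerate}
\item Start with $W=\emptyset$ and repeat the following while $|W|<K$. Let
$R'=R\setminus W$. If some cell leads $R'$ with probability at least $1/(4c)$,
add one such cell to~$W$. Otherwise, test $R'$ and add $c$ cells of
$R'\setminus\keep(R')$ to~$W$.
\item Say that $S\subseteq W$ \emph{covers} a set $J\subseteq W$ if
$J\subseteq S$ and some $v\in J$ leads $S\cup(R\setminus W)$ with probability
at least~$\eta$. Call $J$ \emph{frequent} if $|J|\le c$ and the random set
$I\cap W$ covers $J$ with probability at least~$\beta$. Choose a smallest
family of subsets of $W$ such that every frequent set is covered by one of its
members. Test $S\cup(R\setminus W)$ for each member~$S$.
\item Replace $R$ by $R\setminus W$. The round is now \emph{completed}.
\end{enumerate}

\begin{lemma}\label{lem:round}
A round is well defined and makes at most $3K/c$ tests.
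\end{lemma}

\begin{proof}
Suppose that a test in Item~1 is not surprising. By Lemma~\ref{lem:leader},
$R'$ has a leader outside $\keep(R')$ with probability at least
$3/4-\eta\ge1/4$. Each cell leads $R'$ with probability less than $1/(4c)$, so
$R'\setminus\keep(R')$ has at least $c$ cells, as required. Item~1 makes at
most $K/c+1$ tests and ends with $|W|\le2K$.

There are at most $(2K)^c$ frequent sets. By the union bound,
$\lfloor c\ln(2K)/\beta\rfloor+1$ independent samples of $I\cap W$ cover all of
them with positive probability. The choice of $c$ gives
$(4c^3)^c\le(\log n)^{3/7+o(1)}$, so this number of samples is at most
$(\log n)^{3/7+o(1)}\le K/c$. Hence Item~2 makes at most $K/c$ tests. \qed
\end{proof}

The key lemma says that a completed round discards part of a small trap only if
adding that trap to $D$ would lower the potential noticeably.

\begin{lemma}\label{lem:miss}
Suppose that a round on $R$ is completed, and that $T\subseteq R$ is a trap
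for~$D$ with $|T|\le c$ and $T\cap W\ne\emptyset$. Then
$Z(D\cup T)<\bigl(1-\frac1{8c}\bigr)Z(D)$.
\end{lemma}

\begin{proof}
Assume that the inequality fails. Consider the first iteration of Item~1 that
adds a cell of $T$ to~$W$. Let $W_0$ be the value of $W$ before this iteration
and $R'=R\setminus W_0$. Then $T\subseteq R'$, and so $T\subseteq\keep(R')$ by
Lemma~\ref{lem:traps}. The iteration therefore made no test. It added a single
cell $v\in T$ that leads $R'$ with probability at least $1/(4c)$.

Call $S_0\subseteq W_0$ \emph{good} if
$\Pr[v\text{ leads }R'\text{ and }I\cap W_0=S_0]\ge\eta$. Since $|W_0|<K$ and
$2^K\eta\le n^{-1/4}$,
\begin{equation}\label{eq:good}
\Pr[I\cap W_0\text{ is good}]\ge\frac1{4c}-2^K\eta\ge\frac3{16c}.
\end{equation}
If $T\cap W\subseteq S\subseteq W$ and $S\cap W_0$ is good, then $S$ covers
$T\cap W$. Indeed, the set $S\cup(R\setminus W)$ contains $v$ and is contained
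in $(S\cap W_0)\cup R'$. As cells of $I$ are not listed, $v$ leads this set
whenever $v$ leads $R'$ and $I\cap W_0=S\cap W_0$.

Let $\chi(I)$ be $1$ if $I\cap W_0$ is good, and $0$ otherwise. We have
$\chi(I\cup T)=\chi(I)$, because $T$ is disjoint from~$W_0$. Therefore
\[
\Pr[\chi(I)=1\text{ and }T\subseteq I]
=\rho^{|T|}\,\Ex_\rho\bigl[\chi(I)\,\omega(D\cup T\cup I)^\alpha\bigr]/Z(D).
\]
The difference $\omega(D\cup I)^\alpha-\omega(D\cup T\cup I)^\alpha$ is
nonnegative by Lemma~\ref{lem:weight}. Its mean under $\Ex_\rho$ is
$Z(D)-Z(D\cup T)\le Z(D)/(8c)$. Together with~\eqref{eq:good}, this gives
\[
\Pr[\chi(I)=1\text{ and }T\subseteq I]
\ge\rho^c\Bigl(\frac3{16c}-\frac1{8c}\Bigr)=\beta.
\]
So $T\cap W$ is frequent, and Item~2 tests $Q=S\cup(R\setminus W)$ for some $S$
that covers it. Then $T\subseteq Q$, hence $T\subseteq\keep(Q)$, and some cell
of $T$ leads $Q$ with probability at least~$\eta$. This test is surprising, so
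the round was not completed, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:algorithm}
For every monotone $g$ on $n$ cells, $\fix(g)$ can be computed
deterministically with $O(n^2\log\log\log n/\log\log n)$ queries.
\end{lemma}

\begin{proof}
The algorithm works in \emph{stages}. A stage sets $R=U\setminus D$ and plays
rounds as long as $\cl(D)=D$ and $|R|\ge n/c+K$. It then ends according to the
first of the following cases that applies.
\begin{enumerate}
\item[(a)] If $\cl(D)\ne D$, replace $D$ by $\cl(D)$.
\item[(b)] Peel $R$. If this yields a trap, add it to~$D$.
\item[(c)] Peel $U\setminus D$. If this yields a trap, add it to~$D$.
Otherwise, output~$D$.
\end{enumerate}
By Lemma~\ref{lem:traps}, the set $D$ stays sound and the output is $\fix(g)$.
There are at most $n+1$ stages.

A stage completes at most $n/K$ rounds, which cost at most $3n/c$ queries by
Lemma~\ref{lem:round}. Case~(b) costs at most $n/c+K$ queries. By
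Lemma~\ref{lem:surprise}, the abandoned rounds of all stages together cost
$O(n^{3/2}\log^2n)$ queries. So far, the total is $O(n^2/c)$.

Case~(c) costs at most $n$ queries, so it suffices to show that it occurs
$O(n/c)$ times. It finds no trap once, and a trap with more than $c$ cells at
most $n/c$ times. Suppose that it finds a trap~$T$ with $|T|\le c$. This trap
was contained in $R$ at the start of the stage. It was not at the end, since
case~(b) failed. Hence Lemma~\ref{lem:miss} applies to some completed round of
the stage. Adding facts before or after that round does not increase~$Z$. So
the stage as a whole multiplies the potential by at most $1-1/(8c)$.
By~\eqref{eq:range}, this happens at most $16n/c$ times. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Compute $\Sat(\psi,t)$ for all state subformulas~$\psi$ and all truth
values~$t$, from the bottom up. Propositions and Boolean connectives need no
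steps. By Proposition~\ref{prop:fix}, every other set needs $O(n)$ steps or one
set of the form $\coB(P,F)$. The latter is $\fix(g)$ for
$g(X,Y)=(F\cap P(Y))\cup(P(X)\setminus F)$. A query to $g$ costs two steps, so
Lemma~\ref{lem:algorithm} gives the bound. \qed
\end{proof}

\subsection{Randomized Algorithms}

The adversary of Lemma~\ref{lem:adversary} adapts its function to the queries,
so it says nothing about randomized algorithms. With longer patterns, the
function can be fixed in advance.

\begin{theorem}\label{thm:random}
Every randomized symbolic algorithm that decides $V(s,\phi_1)\succeq0111$ with
error probability at most $1/3$ on two-agent structures with $n$ states takes
$\Omega(n^2/\log n)$ steps in the worst case. This holds already for structures
of size $O(n^7)$.
\end{theorem}

\begin{proof}
Use the notation of Subsection~\ref{sec:lower} with $m=\lfloor n/5\rfloor$,
$K=m+1$, and $c=\lceil\log K\rceil$. A set is now $D$-large exactly if it has a
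full column, so $h=h_D$ does not depend on~$D$. Draw $T_1,\dots,T_M$
successively, each uniformly among the available patterns. Put
$g^-(x)=\theta_M(x)\cup h(x)$, and obtain $g^+$ from $g^-$ as in the proof of
Lemma~\ref{lem:adversary}. As there, $D_M$ is sound and $\fix(g^+)=U$. Since
$D_M$ has no full column, $h(D_M,D_M\cup T)$ misses the first column of any
nonempty $T\subseteq U\setminus D_M$. Hence $\fix(g^-)=D_M$.

Let $P$ be the operator built from $g_1=g^+$ or $g_1=g^-$, with $k=1$. Each
state~$s$ has $O(n^2)$ minimal sets $Y$ with $s\in P(Y)$, namely pairs from~$E$
and $O(n)$ others. Lemma~\ref{lem:realize} thus realizes $P$ by a structure of
size $O(n^7)$. We let $p_1$ hold exactly on~$F_1$. By Lemma~\ref{lem:pack}, it
suffices to show that $M(q/2-1)=\Theta(m^2/\log m)$ queries cannot distinguish
$g^+$ from~$g^-$.

Fix the coins of an algorithm that makes at most this many queries. Simulate it
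with a phase counter~$j$, initially~$1$. \emph{Check} whether the next query
$x$ exposes~$T_j$. If it does not, answer $\theta_{j-1}(x)\cup h(x)$. As in the
proof of Lemma~\ref{lem:adversary}, this is the value of both $g^+$ and~$g^-$.
If it does, end phase~$j$, increase~$j$, and check $x$ again. The simulation
\emph{fails} if phase~$M$ ends. Every check answers a query or ends a phase, so
there are at most $Mq/2$ checks.

The run up to the start of phase~$j$ is determined by $T_1,\dots,T_{j-1}$. So
is the sequence of queries checked in phase~$j$, for as long as none of them
exposes~$T_j$. By Lemma~\ref{lem:expose}, phase~$j$ ends within $q$ checks with
probability at most $8q/m\le1/10$. Failure requires this to happen in at least
$M/2$ phases. By Markov's inequality, it has probability at most $1/5$.

If the simulation does not fail, the algorithm gives the same output on $g^+$
and~$g^-$. Averaged over the patterns and the coins, its acceptance
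probabilities on the two functions differ by at most $1/5$. Error at most $1/3$
requires a difference of at least $1/3$. \qed
\end{proof}

\section{A Practical Example}

Theorem~\ref{thm:lower} concerns intermediate truth values, but implication
carries its cost over to the value $1111$. Consider the smart grid
of~\cite{MNZ}, with the utility companies merged into agent~$a$ and the
consumers into agent~$b$. Let $\mathit{lim}$ say that all consumers respect
their limits, and let $\mathit{stable}$ say that the grid is stable.

The Boolean requirement
$\can{\{a\}}(\Box\,\mathit{lim}\to\Box\,\mathit{stable})$ can be checked in
$O(n)$ steps. Identifying propositions with sets of states, compute
$L=\mu Y.(\St\setminus\mathit{lim})\cup\Pre_{\{a\}}(Y)$, and then
$\nu Y.L\cup(\mathit{stable}\cap\Pre_{\{a\}}(Y))$.

Its robust counterpart is
\[
\psi=\can{\{a\}}(\rG\mathit{lim}\to\rG\mathit{stable}).
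\]
This is a formula of rATL$^*$, in which the implication is evaluated on each
path. Take a structure from Theorem~\ref{thm:lower} with $k=1$ and $t=0111$,
and read $p_1$ as $\mathit{stable}$. Let $\mathit{lim}$ hold in all its states.
Add a new initial state~$s_0$ that violates $\mathit{lim}$ and has $o$ as its
only successor. Thus the consumers exceed their limits exactly once, and
$\rG\mathit{lim}$ has value $0111$ on every path from~$s_0$. Consequently,
\[
V(s_0,\psi)=1111\iff V(o,\phi_1)\succeq0111.
\]
A step on the new structure can be simulated by one step on the old one. So
deciding whether $\psi$ has value $1111$ takes $\Omega(n^2/\log\log n)$
deterministic steps. The same argument applies to the rATL formula
$(\can{\emptyset}\rG\mathit{lim})\to(\can{\{a\}}\rG\mathit{stable})$.

\section{Discussion and Future Work}

Measured in symbolic steps, robustness raises the worst-case cost of ATL
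model-checking on concurrent structures from linear to almost quadratic. The
$O(n^2)$ bound for the procedure of~\cite{MNZ} can be improved by an unbounded
factor, but deterministically by no more than $O(\log\log n)$.

This also settles Scenario~3. An ATL formula~$\psi$ can be evaluated under any
labeling in $O(|\psi|\,n)$ steps. Hence a deterministic procedure that
evaluates one robust invariant, and accesses the transitions only by calling an
ATL model checker on relabelings of the given structure, must in the worst case
submit formulas of total size $\Omega(n/\log\log n)$.

Three questions remain open. The first is the factor $\log\log\log n$ between
Theorems~\ref{thm:lower} and~\ref{thm:upper}. In our algorithm it arises
because $I$ has density $\Theta(1/c^3)$ rather than constant density. The
second is whether randomized algorithms can reach $O(n^2/\log n)$ steps, which
would make them strictly stronger than deterministic ones. The third is whether
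$o(n^2)$ steps are possible with only polynomial computation between them.

\end{document}
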